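\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dgap}{\operatorname{dgap}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\R}{\mathbb{R}}

\title{Line search over Bregman distances for monotone and Minty variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A line search frees a Bregman extragradient method from the Lipschitz constant, but the Bregman distance must still be chosen in advance. We study how many oracle calls it costs to learn the distance as well. Given $M\ge2$ strongly convex distance generating functions on a compact convex set, let $L$ be the smallest value, among them, of the Lipschitz constant of the operator times the range of the function. Without knowing $L$ or the distance that attains it, our algorithm finds an $\varepsilon$-solution in $\mathcal O(K\sqrt{\log M}+\log^3M)$ iterations. Here $K=L/\varepsilon$ for the dual gap of a monotone operator, and $K=(L/\varepsilon)^2$ for the gap function under the Minty condition. Trying every distance would cost $\mathcal O(MK)$. The same iteration bounds hold with high probability for stochastic problems whose mini-batch errors are sub-Gaussian with a known parameter. Each iteration solves convex programs whose total size is linear in $M$. Conversely, in high dimension every deterministic algorithm needs $\Omega(K\sqrt{\log M/\log\log M})$ exact evaluations. This holds under the Minty condition for all sufficiently small $\varepsilon$, and for monotone operators when $K$ lies between $\log^2M$ and a fixed power of $\log M$.
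\end{abstract}

\section{Introduction}

Let $X\subset\R^n$ be compact and convex, and let $F(x)=\mathbb E[f(x,\xi)]$ be an operator on $X$ that is accessible through samples of $\xi$. The stochastic variational inequality (SVI) asks for $x^*\in X$ with $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in X$. We measure accuracy by the gap function and the dual gap function,
\begin{equation}
\gap(x):=\max_{z\in X}\ip{F(x)}{x-z},\qquad \dgap(x):=\sup_{z\in X}\ip{F(z)}{x-z}.
\end{equation}

\subsection{Extragradient schemes with line search}

Iusem et al.\ \cite{I17} analyzed an extragradient method with growing mini-batches. In \cite{I19} they added a line search, so that the Lipschitz constant need not be known. Long, He and Huang \cite{LHH} proposed a Bregman version under a Minty condition. It accepts a stepsize $\gamma$ when two independent batch means satisfy
\begin{equation}\label{eq:LHH}
\gamma^2\|\widehat F(x_k;\xi_k)-\widehat F(x_{k+1/2};\xi_{k+1/2})\|^2\le\alpha V(x_k,x_{k+1/2}),
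\end{equation}
where $V$ is the Bregman distance of an $\alpha$-strongly convex function. Other methods that adapt to smoothness or noise are given in \cite{BL,CRSN,XSX}. In all of these works the user supplies the distance, and the method learns a scalar stepsize.

\subsection{The choice of the Bregman distance}

Let $s$ be $1$-strongly convex for some norm, let $\Theta_s$ be its range on $X$, and let $L_s$ be the Lipschitz constant of $F$ for that norm. If $F$ is monotone, mirror-prox reaches $\dgap\le\varepsilon$ in $\mathcal O(L_s\Theta_s/\varepsilon)$ iterations \cite{Nem}; see \cite{JNT} for the stochastic case. Under generalized monotonicity, Dang and Lan \cite{DL} obtained the order $\varepsilon^{-2}$ for the gap function when $s$ is smooth. The product $L_s\Theta_s$ can change by powers of the dimension from one $s$ to another. A user who does not know the Lipschitz constants cannot tell which $s$ is best. In \cite[Table 1]{LHH}, for example, three distances are compared by separate runs, with very different results. Treating $M$ candidates in this way multiplies the number of oracle calls by $M$.

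Some forms of adaptation to the geometry are known. Foster et al.\ \cite{FKMS} and Cutkosky \cite{Cut} combine online learners for many norms. Their worst-case regret bounds are of order $\sqrt T$, which gives the order $\varepsilon^{-2}$ for the dual gap. Kunstner et al.\ \cite{KPSH} and Gao et al.\ \cite{GCYU} learn quadratic preconditioners for minimization. Ene and Nguyen \cite{EN} use per-coordinate stepsizes for monotone operators. We know of no result for arbitrary families of distances that keeps the extragradient rate and loses less than a factor of order $M$. This leads to our question: can a line search find the distance itself, and at what price?

\subsection{Contributions}

Suppose that $M\ge2$ distances are given, and that $L$ is the smallest of the $M$ products $L_s\Theta_s$. Write $K=L/\varepsilon$ in the monotone case and $K=(L/\varepsilon)^2$ in the Minty case.

\begin{itemize}
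\item We give an algorithm that needs $\mathcal O(K\sqrt{\log M}+\log^3M)$ iterations in both cases (Theorems \ref{thm:mon} and \ref{thm:minty}). It knows neither $L$ nor the best distance. The distance generating functions need not be smooth, so the entropy is allowed.

\item The same iteration bounds hold with high probability for mini-batches whose errors, in the best geometry, are sub-Gaussian with a known parameter. The leading noise term of the oracle complexity is multiplied by $\log M$, up to factors logarithmic in the number of iterations and the confidence.

\item For deterministic algorithms in high dimension, the factor $\sqrt{\log M}$ is nearly optimal (Theorem \ref{thm:low}). Under the Minty condition, $\Omega(K\sqrt{\log M/\log\log M})$ evaluations are necessary whenever $K\ge C\log^2M$. For monotone operators, $\Omega(K\sqrt{\log M/\log K})$ are necessary whenever $K^2\le M\le2^{\sqrt K}$. Both statements are for sufficiently large $M$ and $K$.
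\end{itemize}

The algorithm builds on optimistic steps \cite{Pop,RS}, accuracy certificates \cite{NOR} and weighted majority \cite{LW}. The lower bound builds on resisting oracles for chain operators, as in \cite{OX}. The new ingredients are the pooled distance \eqref{eq:Phi}, the rule by which geometries leave the pool, and an operator that reveals its geometry one piece at a time.

Section 2 collects assumptions and known results. Section 3 presents the basic procedure and its analysis. Section 4 derives the complexity bounds, Section 5 proves the lower bounds, and Section 6 concludes.

\section{Preliminaries}

We write $\log$ for the logarithm to base $2$. A \emph{geometry} on $X$ consists of a norm $\|\cdot\|_j$, with dual norm $\|\cdot\|_{j,*}$, and a continuous function $s_j:X\to\R$ that is $1$-strongly convex for this norm. We are given $M$ geometries, and we put
$$h:=\max\{1,\lceil\log M\rceil\},\qquad\lambda:=1/h.$$
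We assume that $X$ is not a single point, so that $\Theta_j:=\max_Xs_j-\min_Xs_j>0$. Replace $s_j$ by $(s_j-\min_Xs_j)/\Theta_j$ and $\|\cdot\|_j$ by $\|\cdot\|_j/\sqrt{\Theta_j}$. This turns a Lipschitz constant $L_j$ into $L_j\Theta_j$. In Sections 2--4 all geometries are normalized in this way. Strong convexity at a midpoint then gives
\begin{equation}\label{eq:diam}
0\le s_j\le1,\qquad\|x-z\|_j^2\le8\quad\text{for all }x,z\in X.
\end{equation}

Let $\widehat F_N(x)$ denote the mean of $f(x,\xi)$ over a fresh batch of $N$ independent samples.

\begin{assumption}\label{as:lip}
There are an index $j_\star$ and constants $L,\nu\ge0$, none of them given to the algorithm, such that
$$\|F(x)-F(y)\|_{j_\star,*}\le L\|x-y\|_{j_\star}+\nu\quad\text{for all }x,y\in X.$$
\end{assumption}

\begin{assumption}\label{as:noise}
For the same index and a known $\sigma\ge0$,
$$\mathbb E\exp\big(N\|\widehat F_N(x)-F(x)\|_{j_\star,*}^2/\sigma^2\big)\le\exp(1)\quad\text{for all }x\in X,\ N\ge1.$$
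The value $\sigma=0$ means that evaluations are exact.
\end{assumption}

\begin{assumption}[Minty condition]\label{as:minty}
There is $x^*\in X$ with $\ip{F(x)}{x-x^*}\ge0$ for all $x\in X$.
\end{assumption}

Nothing is assumed about $F$ in the other $M-1$ geometries. By \cite{JN}, Assumption \ref{as:noise} follows from its case $N=1$ after multiplying $\sigma^2$ by $\mathcal O(1)$ for a Euclidean norm, and by $\mathcal O(\log n)$ for the $\ell_1$ norm.

We use three known results.

\begin{lemma}[\cite{Nes}]\label{lem:da}
Let $\mu>0$ and $\zeta_1,\zeta_2,\ldots\in\R^n$, and let $v_r$ minimize $s_j(z)-\mu\sum_{q<r}\ip{\zeta_q}{z}$ over $X$. Then, for all $t$ and $z\in X$,
$$\sum_{r\le t}\ip{\zeta_r}{z-v_r}\le\frac1\mu+\frac\mu2\sum_{r\le t}\|\zeta_r\|_{j,*}^2.$$
\end{lemma}

\begin{lemma}[{\cite[Lemma 2]{LNS}}]\label{lem:mart}
Let $Z_1,\ldots,Z_t$ be real martingale differences such that the conditional expectation of $\exp(Z_r^2/a^2)$ given the past is at most $\exp(1)$. Then $\mathbb P(\sum_rZ_r>a\sqrt{3\Lambda t})\le\exp(-\Lambda)$ for every $\Lambda>0$.
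\end{lemma}

\begin{lemma}\label{lem:ext}
\begin{itemize}
\item[(i)] {\rm\cite{BS}} There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.
\item[(ii)] {\rm\cite{Kir}} A Lipschitz map from a subset of Euclidean $\R^d$ to $\R^d$ extends to $\R^d$ with the same Lipschitz constant.
\end{itemize}
\end{lemma}

\section{Algorithm and convergence analysis}

\subsection{Algorithm}

The basic procedure works with a stepsize $\gamma$, a tolerance $\eta$, and an oracle that answers a query $y\in X$ with a vector $g\in\R^n$. In this section the answers are arbitrary. Each pair $(y,g)$ defines an affine function, its \emph{cut},
$$\ell(z):=\gamma\big(\ip{g}{z-y}+\eta\big).$$
The aim is a nonnegative combination of cuts that is at least $1$ on $X$. Geometry $j$ is kept as long as all pairs $(y,g)$, $(y',g')$ seen so far satisfy
\begin{equation}\label{eq:test}
\gamma^2\|g-g'\|_{j,*}^2\le\tfrac1{100}\big(\lambda\|y-y'\|_j^2+\gamma\eta\big).
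\end{equation}
This is a test of the type \eqref{eq:LHH}, with an additive term that leaves room for the noise of independent batches. For weights $w_j$ we write $w(I):=\sum_{j\in I}w_j$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1 (Line search over geometries).} Input: $\gamma,\eta>0$ with $\gamma\eta\le\lambda^2$.

\smallskip
{\bf Step 0:} Query any $x_0\in X$ and call the answer $b$. Choose $z_0\in\arg\min_X\ip b\cdot$ and put
$$\rho(z):=\gamma\lambda^{-1/2}\ip b{z-z_0},\qquad Y:=\{z\in X:\rho(z)\le1\}.$$
Set $J:=\{1,\ldots,M\}$, and $A_j:=0$, $k_j:=0$ for all $j$.

\smallskip
{\bf Step 1 (new round):} Define, for $j\in J$ and for the duration of this round,
$$w_j:=\frac{2^{-k_j}}{\sum_{i\in J}2^{-k_i}},\qquad r_j:=s_j+A_j-\min_Y(s_j+A_j)-\lambda,\qquad S:=\sum_{j\in J}w_js_j+\tfrac12\rho^2.$$
Set $I:=J$, $U:=0$ and $y:=z_0$.

\smallskip
{\bf Step 2 (test):} Query $y$ and form its cut $\ell$. Delete from $J$ and $I$ every $j$ for which \eqref{eq:test} fails for the new pair and some earlier pair. If $J=\emptyset$, stop with failure.

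\smallskip
{\bf Step 3 (promotion):} For each $j\in I$ such that $\min_Y(r_j+U+a\ell)\ge0$ for some $a\in\{1,2\}$, add $U+a\ell$ to $A_j$ (for one such $a$), add $1$ to $k_j$, and delete $j$ from $I$. If some $k_j$ equals $2h$, stop and return $A_j$.

\smallskip
{\bf Step 4:} If $w(I)<1/2$, go to Step 1. Otherwise there are three cases.
If this was the first query of the round, set $\ell^-:=\ell$.
If it was a later query and Steps 2--3 lowered $w(I)$ by at most $\lambda$, call it \emph{accepted} and set $U:=U+\ell$, $\ell^-:=\ell$.
In the remaining case call it \emph{null}, and keep $U$ and $\ell^-$.

\smallskip
{\bf Step 5:} For $\mathbf z=(z^j)_{j\in I}\in Y^I$ with mean $\bar z:=\sum_{j\in I}w_jz^j/w(I)$, and an affine function $V$, let
\begin{equation}\label{eq:Phi}
\Phi_{I,V}(\mathbf z):=\sum_{j\in I}w_j(r_j+V)(z^j)+\lambda\,w(I)\,S(\bar z).
\end{equation}
Let $y$ be the mean of the minimizer of $\Phi_{I,U+\ell^-}$ over $Y^I$, and go to Step 2.
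}}
\medskip

\begin{remark}
\begin{itemize}
\item[(i)] Step 5 is an optimistic step for a distance pooled in two ways. The first term of \eqref{eq:Phi} is an infimal convolution: each geometry has its own point, and keeps its progress when the weights change. The second term is an arithmetic mean. It controls the movement of the query point, but its range is paid again in each of the $\mathcal O(h)$ rounds. We therefore give it the weight $\lambda=1/h$. By \eqref{eq:test}, this reduces the admissible stepsize only by the factor $\sqrt\lambda$.
\item[(ii)] Steps 1, 3 and 5 solve convex programs with $\mathcal O(Mn)$ variables in total and make no oracle call. All our complexity bounds count oracle calls, not arithmetic operations.
\end{itemize}
\end{remark}

\subsection{Convergence analysis}

If $j$ passes \eqref{eq:test} for $(y,g)$ and $(x_0,b)$, then \eqref{eq:diam} and $\gamma\eta\le\lambda$ give
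\begin{equation}\label{eq:gb}
\gamma\|g-b\|_{j,*}\le0.3\sqrt\lambda.
\end{equation}
The next lemma is the main step.

\begin{lemma}\label{lem:round}
A round contains at most $1/(2\lambda)$ null queries, and at most $49\lambda/(\gamma\eta)$ queries in all.
\end{lemma}

\begin{proof}
A null query lowers $w(I)$ by more than $\lambda$ and leaves it at least $1/2$. This proves the first claim.

Let $(y_0,g_0,\ell_0)$ belong to the first query of the round, and let $(y_t,g_t,\ell_t)$, $1\le t\le\tau$, belong to its first $\tau\ge1$ accepted queries. Put $U_t:=\ell_1+\cdots+\ell_t$. Let $I_t$ be the set $I$ when $y_t$ is computed, and let $\mathbf y_t=(y_t^j)_{j\in I_t}$ be the minimizer in Step 5. Let $I_t'$ be the set $I$ after Step 3 of that query, and put $I_{\tau+1}:=I_\tau'$. Then $I_{t+1}\subseteq I_t'\subseteq I_t$, and all these sets have weight at least $1/2$. Since their members have not been promoted,
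\begin{equation}\label{eq:inv}
\min_Y(r_j+U_{t-1}+\ell_{t-1})<0\ \ (j\in I_t),\qquad\min_Y(r_j+U_t)<0\ \ (j\in I_t').
\end{equation}
Let $\mathbf y_{\tau+1}\in Y^{I_{\tau+1}}$ consist of the minimizers of the functions $r_j+U_\tau$, and let $y_{\tau+1}$ be its mean.

Define $\|d\|_w^2:=\sum_jw_j\|d\|_j^2+\gamma^2\lambda^{-1}\ip bd^2$, where the sum runs over the set $J$ of Step 1. For this norm, $Y$ has diameter at most $3$ and $S$ is $1$-strongly convex. Also $0\le S\le3/2$ on $Y$. For $1\le t\le\tau+1$ put
$$W_t:=w(I_t),\qquad u_t:=\|y_t-y_{t-1}\|_w,\qquad E_t:=\Phi_{I_t,U_{t-1}}(\mathbf y_t).$$
We claim that, for $1\le t\le\tau$,
\begin{equation}\label{eq:rec}
E_{t+1}\ge E_t+\frac{\gamma\eta}3+\frac\lambda8(u_{t+1}^2-u_t^2)-22\lambda(W_t-W_{t+1}).
\end{equation}

Write $D:=\ell_t-\ell_{t-1}$, $V:=U_{t-1}+\ell_{t-1}=U_t-D$ and $\delta:=W_t-W_{t+1}$. Using \eqref{eq:inv}, extend $\mathbf y_{t+1}$ to $\mathbf z\in Y^{I_t}$ so that
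$$(r_j+U_t)(z^j)\le0\ \ (j\in I_t'\setminus I_{t+1}),\qquad(r_j+V)(z^j)\le0\ \ (j\in I_t\setminus I_t').$$
Convexity gives $W_tS(\bar z)\le W_{t+1}S(y_{t+1})+2\delta$. Hence
$$\Phi_{I_t,V}(\mathbf z)\le E_{t+1}+2\lambda\delta-\sum_{j\in I_t'}w_jD(z^j).$$
Since $\ell_t$ is affine and $\ell_t(y_t)=\gamma\eta$,
$$\Phi_{I_t,V}(\mathbf y_t)=E_t+W_t\gamma\eta-\sum_{j\in I_t}w_jD(y_t^j).$$
The tuple $\mathbf y_t$ minimizes $\Phi_{I_t,V}$, so strong convexity yields
\begin{align}
E_{t+1}\ge{}&E_t+W_t\gamma\eta-2\lambda\delta+\sum_{j\in I_t'}w_j\Big[D(z^j)-D(y_t^j)+\tfrac12\|z^j-y_t^j\|_j^2\Big]\nonumber\\
&-\sum_{j\in I_t\setminus I_t'}w_jD(y_t^j)+\frac{\lambda W_t}2\|\bar z-y_t\|_w^2.\label{eq:three}
\end{align}
We bound the last three terms in turn.

The bracket is at least $-\frac12\gamma^2\|g_t-g_{t-1}\|_{j,*}^2$. Every $j\in I_t'$ has passed \eqref{eq:test}, so the first sum is at least $-(\lambda u_t^2+\gamma\eta)/200$.

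Since $w(I_t')\ge1/2$, some $j\in I_t'$ has $\|y_t-y_{t-1}\|_j^2\le2u_t^2$. For $z\in Y$ we have
$$D(z)=\gamma\ip{g_t-g_{t-1}}{z-y_{t-1}}-\gamma\ip{g_t-b}{y_t-y_{t-1}}-\gamma\ip b{y_t-y_{t-1}}.$$
Use \eqref{eq:diam}, \eqref{eq:test} and \eqref{eq:gb} for this $j$, together with $\gamma\eta\le\lambda^2$, to get
$$|D(z)|\le\frac{\sqrt8}{10}\big(\sqrt{2\lambda}\,u_t+\lambda\big)+0.3\sqrt{2\lambda}\,u_t+\sqrt\lambda\,u_t\le2\sqrt\lambda\,u_t+\lambda.$$
The query was accepted, so $\delta_0:=w(I_t\setminus I_t')\le\min\{\lambda,\delta\}$. Thus the second sum is at most
$$\delta_0\big(2\sqrt\lambda\,u_t+\lambda\big)\le\frac{\lambda u_t^2}{16}+16\delta_0^2+\lambda\delta_0\le\frac{\lambda u_t^2}{16}+17\lambda\delta.$$

Finally, $\|\bar z-y_{t+1}\|_w\le3\delta/W_t$ and $\delta/W_t\le1/2$. Therefore
$$\frac{\lambda W_t}2\|\bar z-y_t\|_w^2\ge\frac{\lambda W_t}4u_{t+1}^2-\frac{9\lambda\delta^2}{2W_t}\ge\frac\lambda8u_{t+1}^2-3\lambda\delta.$$
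Inserting the three bounds in \eqref{eq:three} proves \eqref{eq:rec}.

Now $E_1\ge-\lambda$ because $r_j\ge-\lambda$ on $Y$, and $E_{\tau+1}\le3\lambda/2$ by \eqref{eq:inv}. Summing \eqref{eq:rec} gives
$$\frac{\tau\gamma\eta}3\le\Big(\frac32+1+\frac98+11\Big)\lambda,$$
so $\tau\le44\lambda/(\gamma\eta)$. Besides accepted and null queries, a round has only its first and last query. Since $1\le1/\lambda\le\lambda/(\gamma\eta)$, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:core}
Whatever the answers are, Algorithm 1 stops after at most $400/(\gamma\eta)$ queries. If some geometry passes all the tests \eqref{eq:test}, it does not stop with failure. Any function that it returns has the form $A=\sum_ra_r\ell_r$, where $\ell_r$ is the cut of the $r$th query and $a_r\in\{0,1,2\}$, and it satisfies $A\ge1$ on $X$.
\end{theorem}

\begin{proof}
Let $Z:=\sum_{j\in J}2^{-k_j}$. Initially $Z\le2^h$, and $Z>2^{-2h}$ at the start of every round. In a round that ends in Step 4, more than half of the weight is deleted from $J$ or halved. Such a round multiplies $Z$ by at most $3/4$. Since $(3/4)^8<2^{-3}$, there are at most $8h$ rounds. By Lemma \ref{lem:round}, the number of queries is at most $1+392/(\gamma\eta)\le400/(\gamma\eta)$. Failure occurs only if every geometry has failed a test.

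Each promotion raises $\min_Y(s_j+A_j)$ by at least $\lambda$. After $2h$ promotions this minimum is at least $2$, so $A_j\ge1$ on $Y$. The returned index $j$ has passed all tests. Hence, for $z\in X\setminus Y$ and every answer $g$, \eqref{eq:gb} gives
$$\gamma\ip g{z-z_0}\ge\sqrt\lambda\,\big(\rho(z)-0.3\sqrt8\big)>0.$$
It follows that $A_j(z)\ge A_j(z_0)\ge1$.
\end{proof}

\section{Convergence rate and complexity}

We now answer the queries by batch means. The coefficients $a_r$ depend on the noise, so $\sum_ra_r\ell_r$ does not have a martingale error. It is, however, a sum of $2h$ nearly uninterrupted blocks of cuts, and this suffices. For $\beta\in(0,1)$ put
\begin{equation}\label{eq:batch}
\bar T:=\frac{400}{\gamma\eta},\qquad\omega:=\frac1{200}\sqrt{\frac{\lambda\eta}\gamma},\qquad\Lambda:=\ln\frac{8\bar T^2}\beta,\qquad N(\gamma,\eta,\beta):=\max\Big\{1,\Big\lceil\frac{\sigma^2\Lambda}{\omega^2}\Big\rceil\Big\}.
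\end{equation}

\begin{lemma}\label{lem:noise}
Let Assumption \ref{as:noise} hold and let $\gamma\eta\le\lambda^3$. Suppose that at most two batches of size $N=N(\gamma,\eta,\beta)$ are drawn for each query $y_r$ of Algorithm 1. Suppose that the answer is $g_r=\widehat F_N(y_r')$, where $y_r'\in X$, and that each evaluation point is chosen before its batch is drawn. Then, with probability at least $1-\beta$:
\begin{itemize}
\item[(i)] every batch mean has error at most $\omega$ in the norm $\|\cdot\|_{j_\star,*}$;
\item[(ii)] if $\sum_ra_r\ell_r$ is returned, then $\sum_ra_r\ip{F(y_r')}{y_r-z}<\eta\sum_ra_r$ for all $z\in X$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\sigma=0$ this is Theorem \ref{thm:core}, so let $\sigma>0$. By Markov's inequality, (i) fails with probability at most $2\bar T\exp(1-\Lambda)$.

Put $\zeta_r:=g_r-F(y_r')$, with $\zeta_r:=0$ after the run has ended, and let $\bar\tau:=49\lambda/(\gamma\eta)$. Fix an interval $Q$ of at most $\bar\tau$ indices in $[1,\bar T]$. Define points $v_r$, $r\in Q$, by applying Lemma \ref{lem:da} to $(\zeta_r)_{r\in Q}$ with $j=j_\star$ and $\mu=\sqrt{2/\bar\tau}/\omega$. (Auxiliary sequences of this kind are used in \cite{JNT}.) Lemma \ref{lem:mart} with $a^2=8\sigma^2/N$ shows that
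$$\sum_{r\in Q}\ip{\zeta_r}{v_r-y_r}\le\omega\sqrt{24\bar\tau}$$
except with probability $\exp(-\Lambda)$. There are at most $\bar T^2$ intervals. So with probability at least $1-\beta$, statement (i) holds and, for all $Q$ and $z\in X$,
$$\gamma\sum_{r\in Q}\ip{\zeta_r}{z-y_r}\le\gamma\omega\big(\sqrt{2\bar\tau}+\sqrt{24\bar\tau}\big)\le7\gamma\omega\sqrt{\bar\tau}=\frac{49\lambda}{200}.$$
On the same event, each single term satisfies $\gamma|\ip{\zeta_r}{z-y_r}|\le3\gamma\omega\le3\lambda^2/200$.

The returned function is a sum of $2h$ pieces $U+a\ell$. By Lemma \ref{lem:round}, each piece is supported on one of the intervals $Q$. Its coefficients on $Q$ equal $1$, except at the first query, the last query and the null queries. There are at most $3/\lambda$ such exceptions, and $|a_r-1|\le1$ at each. Hence
$$\gamma\sum_ra_r\ip{\zeta_r}{z-y_r}\le2h\cdot\frac{(49+9)\lambda}{200}<1.$$
Subtracting this from $\sum_ra_r\ell_r(z)\ge1$ gives (ii).
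\end{proof}

\begin{lemma}\label{lem:pass}
Suppose that all pairs satisfy $\|g-g'\|_{j_\star,*}\le L\|y-y'\|_{j_\star}+\nu'+2\omega$. If $\gamma L\le\sqrt\lambda/20$ and $\gamma\nu'^2\le\eta/400$, then Algorithm 1 does not stop with failure.
\end{lemma}

\begin{proof}
We have
$$\gamma^2\|g-g'\|_{j_\star,*}^2\le\tfrac3{400}\lambda\|y-y'\|_{j_\star}^2+\tfrac3{400}\gamma\eta+\tfrac3{10000}\lambda\gamma\eta,$$
so $j_\star$ passes every test.
\end{proof}

The complete method backtracks on the stepsize.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 2.} Input: $\varepsilon>0$, $\beta\in(0,1)$ and $\sigma$. For $i=0,1,\ldots$, run Algorithm 1 with the parameters below and batch size $N=N(\gamma,\eta,2^{-i-1}\beta)$, until a point is output.

\smallskip
{\bf (a) Monotone case.} Take $\eta=\varepsilon$ and $\gamma=2^{-i}\lambda^3/\varepsilon$. Answer a query $y$ by $\widehat F_N(y)$. If $\sum_ra_r\ell_r$ is returned, output $\sum_ra_ry_r/\sum_ra_r$.

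\smallskip
{\bf (b) Minty case.} Take
$$\widehat L=2^ih^{5/4}\varepsilon,\qquad\alpha=\frac\varepsilon{32\widehat L},\qquad\eta=\frac{\varepsilon^2}{128\widehat L},\qquad\gamma=\frac{\sqrt\lambda}{400\widehat L}.$$
Given a query $y$, compute $p=\widehat F_N(y)$ and $z\in\arg\min_X\ip p\cdot$. If $\ip p{y-z}\le3\varepsilon/4$, output $y$. Otherwise answer by $\widehat F_N(y')$, where $y'=(1-\alpha)y+\alpha z$ and the batch is new.
}}
\medskip

In both cases $\gamma\eta\le\lambda^3$. So with probability at least $1-\beta$, the conclusions of Lemma \ref{lem:noise} hold in all stages $i$. We work on this event in the next two proofs. An \emph{iteration} is one query of Algorithm 1. All implied constants are absolute.

\begin{theorem}\label{thm:mon}
Let $F$ be monotone, let Assumptions \ref{as:lip} and \ref{as:noise} hold, and put
$$T:=\sqrt h\,\frac L\varepsilon+\frac{\nu^2}{\varepsilon^2}+h^3.$$
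With probability at least $1-\beta$, Algorithm 2(a) outputs a point $x$ with $\dgap(x)\le\varepsilon$ after $\mathcal O(T)$ iterations, and the number of samples is
$$\mathcal O\Big(T+\frac{h\sigma^2}{\varepsilon^2}\log^2\frac{2T}\beta\Big).$$
If $\sigma=0$, this holds surely.
\end{theorem}

\begin{proof}
If $x$ is output, then monotonicity and Lemma \ref{lem:noise}(ii) give, for all $z\in X$,
$$\ip{F(z)}{x-z}\le\frac{\sum_ra_r\ip{F(y_r)}{y_r-z}}{\sum_ra_r}<\varepsilon.$$
By Lemma \ref{lem:pass} with $\nu'=\nu$, a point is output at the latest in the first stage with $\gamma L\le\sqrt\lambda/20$ and $\gamma\nu^2\le\varepsilon/400$. In that stage
$$2^ih^3=\frac1{\gamma\varepsilon}\le\max\Big\{h^3,\ \frac{40\sqrt h\,L}\varepsilon,\ \frac{800\nu^2}{\varepsilon^2}\Big\}.$$
The bounds $\bar T$ of Theorem \ref{thm:core} double from stage to stage, so their sum is $\mathcal O(T)$. By \eqref{eq:batch}, a stage uses at most $\bar T+\mathcal O(h\sigma^2\Lambda/\varepsilon^2)$ samples. There are $\mathcal O(\log2T)$ stages, and $\Lambda=\mathcal O(\log(2T/\beta))$ in each.
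\end{proof}

In the Minty case the extra step from $y$ to $y'$ produces a strict cut. An extragradient step serves the same purpose in \cite{AFSZ}. Our step uses linear minimization, so it does not depend on the geometry.

\begin{theorem}\label{thm:minty}
Let Assumptions \ref{as:lip}--\ref{as:minty} hold with $\nu=0$, and put
$$T:=\sqrt h\,\frac{L^2}{\varepsilon^2}+h^3.$$
With probability at least $1-\beta$, Algorithm 2(b) outputs a point $x$ with $\gap(x)\le\varepsilon$ after $\mathcal O(T)$ iterations, and the number of samples is
$$\mathcal O\Big(T\Big(1+\frac{\sqrt h\,\sigma^2}{\varepsilon^2}\log\frac{2T}\beta\Big)\Big).$$
If $\sigma=0$, this holds surely.
\end{theorem}

\begin{proof}
In every stage $\omega^2=\sqrt\lambda\,\varepsilon^2/12800$, so $\sqrt8\,\omega\le\varepsilon/40$. Thus any output has gap at most $\varepsilon$, and every query that is not output satisfies $\ip{F(y)}{y-z}\ge\varepsilon/2$.

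Consider a stage with $\widehat L\ge L$, and suppose that it produces no output. By Assumption \ref{as:minty} and \eqref{eq:diam}, each of its queries satisfies
\begin{equation}\label{eq:strict}
\ip{F(y')}{y-x^*}\ge\ip{F(y')}{y-y'}=\alpha\ip{F(y')}{y-z}\ge\alpha\Big(\frac\varepsilon2-8\alpha L\Big)\ge\eta.
\end{equation}
For two queries we have $\|y_1'-y_2'\|_{j_\star}\le\|y_1-y_2\|_{j_\star}+\sqrt8\,\alpha$. So Lemma \ref{lem:pass} applies with $\nu'=\sqrt8\,\alpha L$, because $\nu'^2\le\varepsilon^2/128$. Hence Algorithm 1 returns a function. Lemma \ref{lem:noise}(ii) at the point $x^*$ then contradicts \eqref{eq:strict}.

Consequently the last stage has $\widehat L\le\max\{2L,h^{5/4}\varepsilon\}$. A stage has $\mathcal O(\sqrt h\,\widehat L^2/\varepsilon^2)$ iterations, and these bounds sum to $\mathcal O(T)$. Each iteration draws at most two batches of size $\mathcal O(1+\sqrt h\,\sigma^2\varepsilon^{-2}\log(2T/\beta))$.
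\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] For $M=1$ the two theorems give the orders $L/\varepsilon$ and $L^2/\varepsilon^2$, which have the same dependence on $\varepsilon$ as in \cite{Nem,DL}. These are our benchmarks for a known geometry. The bound on the gap function in \cite[Theorem 4.1]{LHH} contains terms that do not tend to zero, so it does not give a better one.
\item[(ii)] The term $\nu^2/\varepsilon^2$ carries no factor depending on $M$. For bounded, possibly discontinuous, monotone operators with exact evaluations, the price of not knowing the geometry is therefore only the additive term $\mathcal O(h^3)$.
\end{itemize}
\end{remark}

\section{Lower bounds}

In this section an algorithm is deterministic. It knows $X$, the geometries, $L$ and $\varepsilon$, it evaluates $F$ exactly at points of $X$, and it outputs a point of $X$. We write $|\cdot|$ for the Euclidean norm.

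\subsection{The hard operators}

Fix integers $H\ge1$ and $m\ge2$, and a number $0<\Delta\le H^{-2}$. Put
$$k:=\Big\lfloor\frac1{\Delta\sqrt H}\Big\rfloor,\qquad k':=\Big\lfloor\frac1{\Delta H}\Big\rfloor,\qquad\delta:=\frac1{16H}.$$

\emph{The set and the geometries.} Take the complete $m$-ary tree of depth $H$. A point $x$ has one block $x_v\in\R^d$ for each node $v$ other than the root. Let
$$X:=\Big\{x:\ \sum_{v\in\mathcal A}|x_v|\le1\text{ for every antichain }\mathcal A\Big\},$$
where an antichain is a set of nodes none of which is an ancestor of another. For a leaf $j$, let $v_0,\ldots,v_H=j$ be the path from the root. Let $\mathcal S_t$ be the set of the $m-1$ siblings of $v_t$, and put $o_t(x):=\sum_{c\in\mathcal S_t}x_c$. Define
$$\|x\|_j^2:=\frac1H\sum_v|x_v|^2+\sum_{t=1}^H\Big(|o_t(x)|^2+\sum_{c\in\mathcal S_t}|x_c|^2\Big),\qquad s_j:=\tfrac12\|\cdot\|_j^2.$$
Each level of the tree is an antichain, and so is $\bigcup_t\mathcal S_t$. Hence $\|x\|_j^2\le3$ on $X$. Normalizing these $m^H$ geometries therefore multiplies Lipschitz constants by at most $3/2$.

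\emph{Chains.} For an orthonormal list $(e_0,\ldots,e_l)$ in $\R^d$, put $\pi_i(u):=3\ip u{e_i}$ for $i\in\{0,l\}$ and $\pi_i(u):=3\sqrt l\,\ip u{e_i}$ for $0<i<l$. The \emph{chain matrix} $P$ of the list is defined by
$$\ip{Pu}{u'}:=\Delta\sum_{i=0}^{l-1}\big(\pi_{i+1}(u)\pi_i(u')-\pi_i(u)\pi_{i+1}(u')\big).$$
It is skew-symmetric, and its norm is at most $18\Delta l$. If $u$ is orthogonal to $e_i,\ldots,e_l$, then $Pu$ does not depend on $e_{i+1},\ldots,e_l$. If $\pi_i(u^*)=1$ for all $i$, then
\begin{equation}\label{eq:tele}
-\ip{Pu}{u^*}=\Delta\big(\pi_0(u)-\pi_l(u)\big).
\end{equation}

\emph{The hidden data.} These are a leaf $j$ and one orthonormal family in $\R^d$. For each $1\le t\le H$ the family contains vectors $e_{t,0},\ldots,e_{t,k}$, and vectors $f_{c,1},\ldots,f_{c,k'}$ for every child $c$ of $v_{t-1}$. Let $P_t$ be the chain matrix of $(e_{t,0},\ldots,e_{t,k})$, and let $P_c'$ be that of $(e_{t,0},f_{c,1},\ldots,f_{c,k'})$. Their norms are at most $18/\sqrt H$ and $18/H$.

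Let $x^*_{v_t}$ be the vector in the span of the lists of $P_t$ and $P'_{v_t}$ at which all functionals $\pi_i$ of both lists equal $1$. Let $x^*_v:=0$ off the path. Then $|x^*_{v_t}|^2\le5/9$, so $x^*\in X$. Define the linear functionals
\begin{align*}
a_t(x)&:=3\ip{x_{v_t}}{e_{t,0}},&\inn_t(x)&:=a_t(x)+3\ip{o_t(x)}{e_{t,0}},\\
a_t'(x)&:=3\ip{x_{v_t}}{f_{v_t,k'}},&\out_t(x)&:=a_t'(x)+3\ip{o_t(x)}{e_{t,k}}.
\end{align*}
They equal $1$ at $x^*$, and their absolute values are at most $3$ on $X$.

\emph{The operators.} Let $\psi$ be a convex function whose derivative is $0$ on $(-\infty,\delta/2]$, is $1$ on $[\delta,\infty)$, and is affine in between. Put
$$\varphi:=\Delta\Big(-\inn_1+\sum_{t=1}^{H-1}\psi\big(\out_t-(1-\delta)\inn_{t+1}\big)\Big),\qquad\varphi_1:=\Delta\sum_{t=1}^H\psi\big(a_t-(1-\delta)a_t'\big).$$
For each $t$ and each child $c$ of $v_{t-1}$, put
$$(Bx)_c:=P_t\sum_{c'\text{ sibling of }c}x_{c'},\qquad B'(x)_c:=\psi'(6|x_c|)\,P_c'x_c.$$
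All other blocks of $Bx$ and $B'(x)$ are zero. Finally, let
$$F_1:=B+\nabla\varphi+\nabla\varphi_1,\qquad F_2:=B+\nabla\varphi+B'.$$
The matrix $B$ is skew-symmetric and $\varphi,\varphi_1$ are convex, so $F_1$ is monotone. Note that $B$ has no diagonal blocks. This is why it can have strength $H^{-1/2}$, although the blocks on the path have weight only $H^{-1}$ in $\|\cdot\|_j^2$.

\begin{lemma}\label{lem:lip}
In the geometry of the hidden leaf $j$, the operators $F_1$ and $F_2$ are bounded on $X$ and Lipschitz, with absolute constants.
\end{lemma}

\begin{proof}
Write $o_t=o_t(x)$ and $o_t'=o_t(x')$. The contribution of level $t$ to $\ip{Bx}{x'}$ is
$$\ip{P_to_t}{o_t'}-\sum_{c\in\mathcal S_t}\ip{P_tx_c}{x_c'}+\ip{P_to_t}{x'_{v_t}}+\ip{P_tx_{v_t}}{o_t'}.$$
Since $\sum_v|x_v|^2\le H\|x\|_j^2$, the Cauchy--Schwarz inequality gives $|\ip{Bx}{x'}|\le54\|x\|_j\|x'\|_j$.

The map $u\mapsto\psi'(6|u|)u$ is $3$-Lipschitz. So $B'$ is $(54/H)$-Lipschitz for the Euclidean norm, and $54$-Lipschitz for $\|\cdot\|_j$.

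Each of $a_t,a_t',\inn_t,\out_t$ is at most $3(|o_t|+|x_{v_t}|)$ in absolute value, and the squares of these bounds sum to at most $18H\|x\|_j^2$. As $\psi'$ is $32H$-Lipschitz, $\nabla\varphi$ and $\nabla\varphi_1$ have Lipschitz constants $\mathcal O(\Delta H^2)=\mathcal O(1)$. Finally, $F_1(0)=F_2(0)=-\Delta\nabla\inn_1$ has dual norm at most $\Delta\sqrt{18H}=\mathcal O(1)$.
\end{proof}

\begin{lemma}\label{lem:margin}
If $x\in X$ and $\out_H(x)=0$, then $\ip{F_1(x^*)}{x-x^*}\ge\Delta/2$ and $\ip{F_2(x)}{x-x^*}\ge\Delta/2$.
\end{lemma}

\begin{proof}
All functionals below are evaluated at $x$. By skew-symmetry and \eqref{eq:tele},
$$\ip{Bx^*}{x-x^*}=-\ip{Bx}{x^*}=\Delta\sum_t(\inn_t-\out_t-a_t+a_t').$$
At $x^*$ every argument of $\psi$ equals $\delta$, and $\psi'(\delta)=1$. Since $\inn_{t+1}\ge-3$,
\begin{align*}
\ip{\nabla\varphi(x^*)}{x-x^*}&=\Delta\Big(1-\inn_1+\sum_{t<H}\big(\out_t-(1-\delta)\inn_{t+1}-\delta\big)\Big)\\
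&\ge\Delta\Big(1-\sum_t(\inn_t-\out_t)-4H\delta\Big).
\end{align*}
Adding the two relations gives
\begin{equation}\label{eq:common}
\ip{(B+\nabla\varphi)(x^*)}{x-x^*}\ge\Delta\Big(\frac34-\sum_t(a_t-a_t')\Big).
\end{equation}
In the same way, $\ip{\nabla\varphi_1(x^*)}{x-x^*}\ge\Delta\big(\sum_t(a_t-a_t')-\frac14\big)$. This proves the first claim.

The operator $B+\nabla\varphi$ is monotone, so \eqref{eq:common} remains true when it is evaluated at $x$ instead of $x^*$. We have $\ip{B'(x)}x=0$, and so \eqref{eq:tele} gives
$$\ip{B'(x)}{x-x^*}=\Delta\sum_t\psi'(6|x_{v_t}|)(a_t-a_t')\ge\Delta\Big(\sum_t(a_t-a_t')-H\delta\Big).$$
The last step holds because $\psi'(6|x_{v_t}|)<1$ implies $|a_t-a_t'|\le6|x_{v_t}|<\delta$. The second claim follows.
\end{proof}

\subsection{The resisting oracle and the bounds}

\begin{lemma}\label{lem:resist}
Let $T_0:=H(k+1)$. Consider either $F=F_1$ with $m=192H(k+1)$, or $F=F_2$ with $m=\lceil768H^{3/2}\rceil$. Let $d$ be sufficiently large in terms of $H$ and $\Delta$. Then any $T_0$ adaptively chosen queries in $X$ can be answered so that, for some choice of the hidden data, all answers are values of $F$ and $\out_H$ vanishes at all queries.
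\end{lemma}

\begin{proof}
Call a unit vector \emph{fresh} if it is orthogonal to all vectors chosen before and to all blocks of all queries so far. Fresh vectors exist when $d$ is large. Call a node $c$ \emph{heavy} at a query $x$ if $|x_c|>\delta/12$. At each query, fewer than $192H$ nodes of any one level are heavy.

Split the queries into phases $t=1,\ldots,H$, with the queries of each phase numbered $i=0,\ldots,k$. When phase $t$ begins, $v_0,\ldots,v_{t-1}$ and all vectors of the levels before $t$ have been fixed. On receiving query $i$ of phase $t$, choose a fresh $e_{t,i}$. In the case of $F_2$, do the following in addition: for each heavy child $c$ of $v_{t-1}$, choose the next vector of $f_{c,1},\ldots,f_{c,k'}$ to be fresh, if one is left.

At the end of the phase, choose all remaining vectors of level $t$ to be fresh, and choose $v_t$ among the children of $v_{t-1}$. For $F_1$, take a child that was never heavy in the phase. For $F_2$, take a child that was heavy fewer than $k'$ times in the phase. Such a child exists, because the number of pairs of a query and a heavy child is less than $192H(k+1)\le768H^{3/2}k'$.

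With these choices, $f_{v_t,k'}$ is chosen at the end of phase $t$. So $\out_t$ vanishes at all queries of phases $1,\ldots,t$. These queries are also orthogonal to all vectors of the levels after $t$. It remains to check that $F(x)$ is determined when a query $x$ of phase $t$ has to be answered.
\begin{itemize}
\item All terms that involve only levels before $t$ are already fixed.
\item The terms of $B$, $B'$ and $\nabla\varphi_1$ at levels after $t$ vanish at $x$. So do the gradients of the $\psi$-terms of $\varphi$ with index at least $t$, because their arguments are zero.
\item The functional $\inn_t$ depends only on $e_{t,0}$ and $v_{t-1}$.
\item The level-$t$ part of $Bx$ does not depend on which child is $v_t$. By the chain property it involves only vectors chosen so far.
\item For $F_1$, the level-$t$ term of $\nabla\varphi_1$ vanishes, because its argument is at most $6|x_{v_t}|\le\delta/2$.
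\item For $F_2$, the block $B'(x)_c$ vanishes unless $c$ is heavy. If $c$ is heavy, the block involves only vectors chosen so far, again by the chain property.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:low}
There are absolute constants $c,C>0$ with the following property. In each of the two cases below there are a dimension $n$, a compact convex set in $\R^n$, and $M$ quadratic geometries on it, such that the stated conclusion holds for every deterministic algorithm.
\begin{itemize}
\item[(i)] Let $K=L/\varepsilon\ge C$ and $K^2\le M\le2^{\sqrt K}$. If the algorithm makes at most $cK\sqrt{\log M/\log K}$ queries, then its output has $\dgap>\varepsilon$ for some monotone operator that satisfies Assumption \ref{as:lip} with $\nu=0$.
\item[(ii)] Let $M\ge C$ and $K=(L/\varepsilon)^2\ge C\log^2M$. If the algorithm makes at most $cK\sqrt{\log M/\log\log M}$ queries, then its output has $\gap>\varepsilon$ for some operator that satisfies Assumption \ref{as:lip} with $\nu=0$ and Assumption \ref{as:minty}, and whose variational inequality has a unique solution.
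\end{itemize}
\end{theorem}

\begin{proof}
We count the output as one more query, and we repeat geometries if $m^H<M$. Note that $T_0\ge\sqrt H/\Delta$.

(i) By Lemma \ref{lem:lip}, the normalized Lipschitz constant of $F_1$ is at most an absolute constant $C_0\ge1$. Take $\Delta:=4C_0/K$ and $H:=\lfloor\log M/(2\log K)\rfloor\ge1$. For large $K$ we have $\Delta\le H^{-2}$ and $m=192H(k+1)\le K^2$, so that $m^H\le M$. Consider the operator $(L/C_0)F_1$. By Lemmas \ref{lem:margin} and \ref{lem:resist}, an algorithm with fewer than $T_0$ queries outputs a point with $\dgap\ge L\Delta/(2C_0)=2\varepsilon$. This proves (i).

(ii) We add a block that turns the margin $\Delta/2$ into a gap of order $\sqrt\Delta$. Let $\widetilde X:=X\times\{p\in\R^d:|p|\le1\}$, with $d>2T_0$. Equip it with the norms $\|(x,p)\|_j^2:=\|x\|_j^2+|p|^2$ and the functions $\frac12\|\cdot\|_j^2$. By Lemma \ref{lem:ext}(i), there is a Lipschitz map $R$ from $\ell_2$ to its unit sphere with $R(p)=p/|p|$ for $|p|\ge1$. Put $a:=\sqrt\Delta/2$.

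Given a query $(x,p)$, answer in the first block by Lemma \ref{lem:resist} for $F_2$. For the second block, maintain a subspace $E\subset\R^d$ and a linear isometry $W:E\to\ell_2$, starting from $E=\{0\}$. First extend $E$ and $W$ so that $p\in E$. Then extend them so that $R(Wp/a)\in W(E)$, and answer
$$q:=aW^{-1}R(Wp/a).$$
Each query raises $\dim E$ by at most two. The answers satisfy $|q|=a$ and $\ip qp\ge-a^2$, and they depend on $p$ with the Lipschitz constant of $R$. After $T_0$ queries, extend them by Lemma \ref{lem:ext}(ii) to a map $Q$ on $\R^d$, and put $G(x,p):=(F_2(x),Q(p))$.

Choose a unit vector $p^*\perp E$ and let $y^*:=(x^*,p^*)$. For $y\in\widetilde X$ and the hidden leaf $j$, put
$$\mu(y):=\ip{G(y)}{y-y^*},\qquad\chi(y):=\min\{1,\|y-y^*\|_j^2\}.$$
At every query, $\chi=1$, and $\mu\ge\Delta/2-a^2=\Delta/4$ by Lemma \ref{lem:margin}. Let $\Gamma$ be the symmetric matrix with $\|y\|_j^2=\ip{\Gamma y}y$, and define
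$$\widetilde F(y):=\chi(y)G(y)+\max\{0,\Delta/4-\mu(y)\}\,\Gamma(y-y^*).$$
Then $\widetilde F$ agrees with all the answers. Every factor in its definition is bounded and Lipschitz with absolute constants. So its normalized Lipschitz constant is at most an absolute constant $C_1$. Moreover,
$$\ip{\widetilde F(y)}{y-y^*}\ge\chi(y)\max\{\mu(y),\Delta/4\}>0\quad\text{for }y\ne y^*,\qquad\widetilde F(y^*)=0.$$
Hence Assumption \ref{as:minty} holds, and $y^*$ is the only solution. At a query $(x,p)$, the comparison point $(x^*,-q/a)$ shows that the gap is at least $\Delta/2-a^2+a\ge\sqrt\Delta/2$.

Now take $\Delta:=16C_1^2/K$ and the operator $(L/C_1)\widetilde F$. Its gap at each of the $T_0$ queries is at least $2\varepsilon$. Let $H$ be the largest integer with $\lceil768H^{3/2}\rceil^H\le M$. For large $M$, this $H$ is of order $\log M/\log\log M$. The condition $\Delta\le H^{-2}$ follows from $K\ge C\log^2M$. This proves (ii).
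\end{proof}

\begin{remark}
On the operators of Theorem \ref{thm:low}, an algorithm that is told the right geometry needs only $\mathcal O(K)$ queries, by Section 4 with $M=1$. The extra factor is therefore due to not knowing the geometry. In part (ii) it persists for fixed $M$ as $\varepsilon\to0$, so it cannot be replaced by an additive term that depends only on $M$.
\end{remark}

\section{Conclusion}

A line search can select among $M$ Bregman distances at the cost of a factor $\mathcal O(\sqrt{\log M})$ in the number of iterations and an additive term $\mathcal O(\log^3M)$. Under the Minty condition, and for deterministic algorithms in high dimension, this factor is optimal up to $\mathcal O(\sqrt{\log\log M})$. Several questions remain. We have not closed this gap or proved a lower bound for randomized algorithms. For monotone operators our lower bound requires $M\ge K^2$, so the price for fixed $M$ and $\varepsilon\to0$ is not determined. We also do not know whether the factor $\log M$ in the noise terms is necessary.

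\end{document}
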